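\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hs}{\hat S_\lambda}
\newcommand{\hq}{\hat q}
\newcommand{\hf}{\hat f}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cid}{\stackrel{(d)}{\to}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
{\Large A central limit theorem for the Sinkhorn divergence on $k$-means partitions with any number of cells, and its critical dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Del Barrio, Osorio and Quiroz proved that the Sinkhorn divergence between the frequency vectors of two samples, on the $k$-means partition of the joint sample, is asymptotically normal under the null hypothesis. In their theorem $k$ is fixed and the population centers are unique. Here the theorem is established, with the same centering, for every $k\to\infty$ up to the joint sample size, and with no uniqueness assumption. It holds in dimension $d\le2$ for continuous densities of bounded support, and in dimension $d\le3$ for positive Lipschitz densities on a convex body. Both restrictions on the dimension are shown to be sharp. The main tool is a bound for the empirical process on the fitted cells, obtained from a random perturbation of the sample that preserves its distribution.
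\end{abstract}

\section{Introduction}

Entropic optimal transport is now a standard way of comparing multivariate samples, and its distribution theory is well developed. Bigot et al., \cite{bigot}, and Klatt et al., \cite{klatt}, obtain limit laws on a fixed finite space. Mena and Niles-Weed, \cite{mena}, and Del Barrio et al., \cite{improved}, treat the regularized cost in $\R^d$. Limit laws for potentials, plans and divergences are due to Gonz\'alez-Sanz et al., \cite{gln}, Goldfeld et al., \cite{goldfeld}, Gonz\'alez-Sanz and Hundrieser, \cite{gh}, and, uniformly over classes of test functions, Arenas-Velilla et al., \cite{arenas}.

For large samples it is convenient to compress the data first. Beugnot et al., \cite{beugnot}, bound the error caused by $k$-means compression. For the two-sample problem, Del Barrio, Osorio and Quiroz, \cite{doq}, cluster the joint sample, of size $N=n+m$, and compute the Sinkhorn divergence $\hs$ between the cell frequencies $\hat{\mathbf a}_N$, $\hat{\mathbf b}_N$ of the two samples. Let $\mathbf a_N^*$ be the population probabilities of the fitted cells and $N_e=nm/N$. Their main theorem says that, under the null hypothesis,
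\begin{equation}\label{TN}
T_N=\sqrt{N_e}\,\big(\hs(\hat{\mathbf a}_N,\hat{\mathbf b}_N)-\hs(\mathbf a^*_N,\mathbf a^*_N)\big)
\end{equation}
has a centered Gaussian limit. They assume a bounded continuous density with bounded support, a fixed number $k$ of cells, a unique population $k$-means solution and a fixed number of Sinkhorn iterations.

The frequencies of a fixed number of cells cannot separate all pairs of distributions, so one wants $k$ to grow with $N$. The results quoted above do not cover this case, because the cells are fitted to the same observations that they count. The difficulty is to control
\begin{equation}\label{Delta}
\Delta_N(\psi)=\sqrt N\,(P_N-P)(\psi\circ\hq-\psi),
\end{equation}
where $P$ is the common distribution, $P_N$ is the joint empirical measure, $\psi$ is smooth and $\hq$ sends each point to its nearest fitted center. Up to logarithms, a bound that is uniform over the possible centers gives the order $k^{1/2-1/d}$, which tends to zero only for $d=1$. Bounding the $P_N$ and $P$ terms separately gives $\sqrt N k^{-2/d}$, which requires $k\gg N^{d/4}$. The classical theory of random cells, as in Moore, \cite{moore}, and Drost, \cite{drost}, concerns cells determined by a fixed number of estimated parameters.

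The only other well understood regime is the extreme one, $k=N$. There (\ref{Delta}) is the normalized error of nearest neighbor matching. Abadie and Imbens, \cite{abadie}, and, including boundary effects, Viel et al., \cite{viel}, show that this error has a bias of order $N^{-2/d}$ under smoothness conditions, which is negligible when $d\le3$.

This article covers the whole range between these extremes.
\begin{itemize}
\item[(i)] For a positive Lipschitz density on a convex body, in any dimension and for all $4\le k\le N$,
\[
E|\Delta_N(\psi)|\le C\|\psi\|_{C^2}\big(k^{1/4-1/d}+k^{1/2-2/d}\big)\log^4k
\]
(Theorem \ref{cells}).
\item[(ii)] $T_N$ has a centered Gaussian limit for \emph{every} sequence $k\to\infty$ with $k\le N$, whether or not the population centers are unique. This holds for $d\le2$ under the density assumptions of \cite{doq}, and for $d\le3$ under those of (i) (Theorem \ref{clt}).
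\item[(iii)] The first assertion of (ii) is false in every dimension $d\ge3$, and the second in every dimension $d\ge4$ (Theorems \ref{four} and \ref{three}).
\end{itemize}

The gain over the uniform bound comes from the optimality of the centers. We move the observations slightly, by a Markov kernel that preserves $P$. The minimal $k$-means cost can then change only a little, and this limits the derivative of the cost at the fitted centers, which is the leading part of (\ref{Delta}). The idea of moving the noise without changing its law recalls the statistical tilt symmetry of disordered systems, \cite{schulz}.

Section 2 sets up the statistic and the hypotheses. Section 3 proves (i) and (ii). Section 4 proves (iii) and comments on the scope of the results.

\section{The Sinkhorn statistic on $k$-means partitions}
\subsection{Definitions of Sinkhorn's divergence and its influence function}

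All measures are supported in a closed ball $\cB\subset\R^d$, and $\lambda>0$ is fixed. Put $\kappa(x,y)=\exp(-|x-y|^2/\lambda)$. For probability measures $\nu_1,\nu_2$, let $\pi$ be the coupling that minimizes $\int|x-y|^2d\pi+\lambda\,\mathrm{KL}(\pi\,|\,\nu_1\otimes\nu_2)$, and set
\[
\hs(\nu_1,\nu_2)=\int|x-y|^2\,d\pi .
\]
For discrete measures, Shannon's entropy gives the same minimizer, so this is the divergence of Cuturi, \cite{cuturi}, used in \cite{doq}. It is classical (see \cite{carlier}) that $\pi$ is the only coupling of the form $u(x)v(y)\kappa(x,y)\,d\nu_1d\nu_2$. The functions $u,v$ are the positive solutions on $\cB$ of
\begin{equation}\label{schr}
u\,\kappa_{\nu_2}v=1,\qquad v\,\kappa_{\nu_1}u=1,\qquad\text{where }\kappa_\nu v(x)=\int\kappa(x,y)v(y)\,d\nu(y).
\end{equation}
They are smooth, and unique up to $(u,v)\mapsto(cu,v/c)$.

When $\nu_1=\nu_2=P$, the plan is symmetric. Its conditional law $\pi(dy|x)$, proportional to $\kappa(x,y)v(y)P(dy)$, is defined for every $x\in\R^d$. Write $\Pi\eta(x)=\int\eta(y)\pi(dy|x)$, and define $\psi_P$ and $\sigma^2(P)$ by
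\begin{equation}\label{psi}
\psi_P(x)+\Pi\psi_P(x)=\int|x-y|^2\pi(dy|x),\qquad \sigma^2(P)=\mathrm{Var}_P(\psi_P).
\end{equation}
Lemma \ref{diff} shows that $\psi_P$ is well defined. If $P$ has $k$ atoms, computing $\sigma^2(P)$ from $\pi$ amounts to solving a $k\times k$ linear system.

\subsection{Frequency vectors on the fitted cells}

The samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are independent and i.i.d. from a distribution $P$ with density $p$. In all limits, $n/N\to\alpha\in(0,1)$. The joint sample is $Z_1,\dots,Z_N$. The three empirical measures are $P^X$, $P^Y$ and $P_N$, and $G_N=\sqrt N(P_N-P)$.

For a list $\mu$ of centers, let $q_\mu(x)$ be the center nearest to $x$, with ties resolved by the lowest index, and let $f_\mu(x)=|x-q_\mu(x)|^2$. The function $\sqrt{f_\mu}$ is $1$-Lipschitz, and $\nabla f_\mu=2(x-q_\mu)$ almost everywhere. For $k\le N$, the $k$-means cost of a list of points is
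\[
W(z_1,\dots,z_N)=\min_{\mu\in(\R^d)^k}\sum_{i}f_\mu(z_i).
\]
Let $\hat\mu$ be a minimizer for the joint sample, chosen as a measurable symmetric function of the observations. Write $\hq=q_{\hat\mu}$ and $\hf=f_{\hat\mu}$. Almost surely every cell contains an observation, and its center is the mean of the observations in it. We use the two scales
\[
h=k^{-1/d},\qquad \rho=(k^{-1}\log k)^{1/d}.
\]
Comparison with a grid of centers gives $P_N\hf\le Ch^2$.

Denote by $\hq\nu$ the image of a measure $\nu$ under $\hq$. The vectors $\hat{\mathbf a}_N,\hat{\mathbf b}_N,\mathbf a_N^*$ are the weights of $\hq P^X,\hq P^Y,\hq P$. The cost matrix consists of the squared distances between the fitted centers, as in the basic setting of \cite{doq}. Thus
\[
T_N=\sqrt{N_e}\,\big(\hs(\hq P^X,\hq P^Y)-\hs(\hq P,\hq P)\big).
\]
We consider two hypotheses.
\begin{itemize}
\item[(H1)] $P$ has bounded support, and $p$ is bounded and lower semicontinuous.
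\item[(H2)] The support of $P$ is a compact convex set $\Omega$ with nonempty interior, on which $p$ is Lipschitz and bounded away from zero.
\end{itemize}
Every density that is continuous almost everywhere has a lower semicontinuous version.

The positive constants $c,C$ may change from line to line. They never depend on $k$ or $N$. The norm $\|\psi\|_{C^2}$ is the largest of the suprema over $\cB$ of $|\psi|$, $|\nabla\psi|$ and the operator norm of $\nabla^2\psi$.

\section{Theoretical results}
\subsection{Preliminary lemmas}

Let $\cE=C^{d+3}(\cB)$, and let $\|\cdot\|_*$ be the norm of its dual $\cE^*$. The first lemma is a variant of known differentiability results, \cite{goldfeld,gln}. The proof follows the implicit function approach of Carlier and Laborde, \cite{carlier}.

\begin{lem}\label{diff}
For every probability measure $P$ on $\cB$, equation (\ref{psi}) has a unique solution $\psi_P\in\cE$. Moreover:
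\begin{itemize}
\item[(a)] If probability measures $\nu_0,\nu_1,\nu_2$ tend to $P$ in $\cE^*$, then
\[
\hs(\nu_1,\nu_2)-\hs(\nu_0,\nu_0)=(\nu_1+\nu_2-2\nu_0)\psi_P+o(\|\nu_1-\nu_0\|_*+\|\nu_2-\nu_0\|_*).
\]
\item[(b)] $\psi_P\in\cE$ depends continuously on $P\in\cE^*$ and $1/\lambda\in[0,\infty)$. At $1/\lambda=0$ it equals $|x-\int y\,dP|^2$ plus a constant.
\item[(c)] $\psi_P$ extends to a nonconstant real analytic function on $\R^d$. In particular, $\sigma^2(P)>0$ if $P$ has a density.
\end{itemize}
\end{lem}

\begin{proof}
Fix $x_0\in\cB$. The map
\[
(\nu_1,\nu_2,1/\lambda,u,v)\mapsto\big(u\,\kappa_{\nu_2}v-1,\ v\,\kappa_{\nu_1}u-u(x_0)\big)
\]
is smooth from $(\cE^*)^2\times\R\times\cE^2$ to $\cE^2$. Suppose it vanishes and $\nu_1,\nu_2$ are probability measures. Integrating the two components against $\nu_1$ and $\nu_2$ gives $u(x_0)=1$, so (\ref{schr}) holds.

At the solution for $(P,P)$ with $u(x_0)=1$, the derivative in the direction $(u\xi,v\eta)$ is
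\[
(\xi+\Pi\eta,\ \eta+\Pi\xi-\xi(x_0)).
\]
This is a compact perturbation of the identity, since $\Pi$ maps $\cE$ boundedly into $C^{d+4}(\cB)$. If it vanishes, integration against $P$ gives $\xi(x_0)=0$, and then
\[
\int(\xi(x)+\eta(y))^2d\pi=P[\xi(\xi+\Pi\eta)]+P[\eta(\eta+\Pi\xi)]=0 .
\]
So $\xi=-\eta$ is constant on the support of $P$. By the equations it is constant on $\cB$, and hence zero. By the Fredholm alternative the derivative is invertible. The last identity with $\xi=\eta$ shows in the same way that $\Id+\Pi$ is invertible, which defines $\psi_P$.

By the implicit function theorem, $u,v$ and $\hs$ extend to $C^1$ functions of $(\nu_1,\nu_2,1/\lambda)$ near the given point. The argument applies also at $1/\lambda=0$, where $\pi=P\otimes P$. This gives (b), and reduces (a) to identifying the derivative.

Let $\gamma=\nu-P$, with $\nu$ a probability measure. The derivative at $\epsilon=0$ of the plan for $(P+\epsilon\gamma,P)$ has the form
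\[
\dot\pi=\gamma(dx)\pi(dy|x)+(\xi(x)+\eta(y))\pi,
\]
and has marginals $\gamma$ and $0$. By (\ref{psi}) and the symmetry of $\pi$, the function $|x-y|^2-\psi_P(x)-\psi_P(y)$ integrates to zero against $\dot\pi$. Hence $\int|x-y|^2d\dot\pi=\gamma\psi_P$, and (a) follows by symmetry.

Finally, (\ref{psi}) extends $\psi_P$ analytically to $\R^d$. Its right side tends to infinity with $|x|$, while $\Pi\psi_P$ stays bounded. This proves (c).
\end{proof}

Next we record the uniform bounds that will be applied to remainder terms.

\begin{lem}\label{max}
Let $A\subset\R^d$ have diameter at most $R$, and let $y\in\R^d$, $l\ge1$, $L\ge2$. Let $\phi(x,a,a')$ be Borel, with $|\phi|\le F(x)$ for a bounded $F$, and Lipschitz in $(a,a')\in A^2$ with constant $LF(x)/R$. Put $\phi_\mu(x)=\phi(x,q_\mu(x),q_\mu(x+y))$ and $V=l\log(2l)$. Let $M$ be the supremum of $|G_N\phi_\mu|$ over a Borel set of lists $\mu\in A^l$. Then
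\begin{equation}\label{max1}
EM\le C\sqrt{V\log L}\,\|F\|_{L^2(P)},\qquad EM^4\le C(V\log L)^2E(P_NF^2)^2 .
\end{equation}
If $F$ is constant and $P\phi_\mu^2\le s^2\le F^2$ for all these lists, then
\begin{equation}\label{max2}
EM\le Cs\sqrt{V\log(LF/s)}+CFV\log(LF/s)/\sqrt N .
\end{equation}
\end{lem}

\begin{proof}
A class of sets with $r$ real parameters, defined by a Boolean combination of $j$ polynomial inequalities of degree at most two, has VC dimension $O(r\log(2j))$, \cite{goldberg}. The subgraph of a coordinate of $q_\mu$ has this form with $r=ld$ and $j\le l^2+l$. So these coordinates form VC subgraph classes of dimension at most $CV$.

Given a probability measure $H$, apply the covering bound for such classes, \cite[Theorem 2.6.7]{vw}, to the probability measure proportional to $F^2dH$. It follows that $\{\phi_\mu\}$ can be covered by $(CL/\epsilon)^{CV}$ balls of radius $\epsilon\|F\|_{L^2(H)}$ in $L^2(H)$, for $0<\epsilon\le1$. For classes with such covering numbers, (\ref{max1}) is \cite[Theorem 2.14.1]{vw} and (\ref{max2}) is \cite[Corollary 5.1]{cck}.
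\end{proof}

Two remarks will be used when applying this lemma. Truncating $\phi$ at $\pm F$ does not increase its Lipschitz constant. Also, if $\hq$ takes at most $l$ values on a set, then on that set it equals $q_\mu$ for a list $\mu$ of length $l$ made of those values.

Call a compact set $\Gamma$ \emph{regular} if $p\ge c$ on $\Gamma$ and $P(B(x,r))\ge cr^d$ for all $x\in\Gamma$ and $r\le1$. Under (H1), every compact subset of the open set $\{p>0\}$ is regular. Under (H2), $\Omega$ is regular. The following lemma uses the familiar device of deleting one center and inserting another; see Graf et al., \cite{graf}, for population quantizers.

\begin{lem}\label{geo}
Let $3\le k\le N$.
\begin{itemize}
\item[(a)] If a set $Q$ has diameter at most $r$ and lies at distance at least $2r$ from all the fitted centers, then $P_N(Q)\le Ch^{d+2}/r^2$.
\item[(b)] If $\Gamma$ is regular, then $\hf\le C\rho^2$ on $\Gamma$ with probability at least $1-CN^{-10}$.
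\item[(c)] Under (H2), with probability at least $1-CN^{-10}$, every ball of radius $\rho$ contains at most $C\log^3k$ centers.
\end{itemize}
\end{lem}

\begin{proof}
Since centers are cell means, deleting a center $a$ raises $P_N\hf$ by at most the empirical mass of its cell times $|a-a'|^2$, where $a'$ is any other center.

(a) More than $k/2$ cells have mass at most $2/k$, and two of their centers lie within $Ch$ of each other. So some center can be deleted at a cost of at most $Ch^{d+2}$. Reinserting it in $Q$ saves at least $3r^2P_N(Q)$. Optimality gives the claim.

(b) Since $x^{-1}\log x$ decreases for $x\ge3$, we have $N\rho^d\ge\log N$. Let $r=C_1\rho$ with $C_1$ large. We may assume $r\le1$, since $\hf$ is bounded. Cover $\Gamma$ by $O(k)$ balls of radius $r$ centered in $\Gamma$. By Chernoff's bound, all of them have empirical mass at least $cr^d/2$, with the stated probability. If $\hf(x)\ge(6r)^2$ for some $x\in\Gamma$, then (a), applied to a covering ball containing $x$, gives $cr^d/2\le Ch^{d+2}/r^2$. This is false for large $C_1$.

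(c) By Chernoff's bound on a grid of side $\rho$, with the stated probability all balls of radius $\rho$ have empirical mass at most $C\rho^d$. Suppose one such ball contains $l\ge2$ centers. By (b), their cells have total mass at most $C\rho^d$, so $l\le CN\rho^d$. Fix a large $C_2$. If $N\le C_2k\log N$, then $\log N\le C\log k$ and $l\le C\log^2k$.

Otherwise, fix $k+1$ disjoint balls of radius $5ch$ in $\Omega$. By Chernoff's bound, the concentric balls of radius $ch$ all have empirical mass at least $c'h^d$, with the stated probability. One of the larger balls contains no center, so inserting a center there saves at least $c''h^{d+2}$. Deleting the lightest of the $l$ centers costs at most $C\rho^{d+2}/l$. Hence $l\le C(\rho/h)^{d+2}\le C\log^3k$.
\end{proof}

\subsection{Perturbing the sample}

The next lemma is an inequality of Efron--Stein type. If $K$ is a Markov kernel, $K_i$ denotes its action on the $i$-th variable, and $\mathbf K=K_1\cdots K_N$. Norms $\|\cdot\|_2$ are taken with respect to the law of the sample.

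\begin{lem}\label{exch}
Suppose that $K$ preserves $P$ and that $K(x,\cdot)=\delta_x$ for $x\notin\Gamma$. Let $U(x)=W(x,Z_2,\dots,Z_N)-W(Z_2,\dots,Z_N)$. Then the negative part of $G_N(K\hf-\hf)$ satisfies
\[
\big\|\big(G_N(K\hf-\hf)\big)_-\big\|_2^2\le2\,\|(1_\Gamma U)(Z_1)\|_2\,\|(KU-U)(Z_1)\|_2 .
\]
\end{lem}

\begin{proof}
The centers $\hat\mu$ are admissible for the perturbed sample. Hence $\mathbf KW\le\sum_iK\hf(Z_i)$, while $W=\sum_i\hf(Z_i)$. Since $P(Kf-f)=0$ for every $f$, we get
\[
\sqrt N\,G_N(K\hf-\hf)\ge\mathbf KW-W .
\]
The operator $\mathbf K$ is a contraction of $L^2(P^{\otimes N})$. Therefore
\[
\|\mathbf KW-W\|_2^2\le2\langle W,W-\mathbf KW\rangle=2\sum_i\langle W,H_i\rangle,
\]
where $H_i=K_1\cdots K_{i-1}(\Id-K_i)W$. The operators $K_j$ commute, so $H_i$ integrates to zero in its $i$-th variable and vanishes when $Z_i\notin\Gamma$. In $\langle W,H_i\rangle$ we may therefore subtract from $W$ the cost of the sample without $Z_i$, and then multiply by $1_\Gamma(Z_i)$. Finally, $\|H_i\|_2\le\|(\Id-K_i)W\|_2=\|(KU-U)(Z_1)\|_2$. The Cauchy--Schwarz inequality finishes the proof.
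\end{proof}

Put
\[
\varepsilon_k=(\rho k^{1/4}+\rho^2k^{1/2})\log^2k\ \le\ (k^{1/4-1/d}+k^{1/2-2/d})\log^4k\qquad(k\ge4).
\]
Note that $\varepsilon_k\to0$ when $d\le3$. Under (H2), let $\Lambda_j=\{x\in\Omega:\dist(x,\partial\Omega)\le j\rho\}$. By convexity, $\Lambda_2$ has volume $O(\rho)$ and can be covered by $O(\rho^{1-d})$ balls of radius $\rho$. The main estimate is the following.

\begin{lem}\label{key}
Let $\Gamma$ be regular and $e$ a unit vector. Let $g$ be a Lipschitz function on $\R^d$ that vanishes off $\Gamma$ and satisfies $0\le g\le p$. Put $w=g/p$ on $\Gamma$ and $w=0$ elsewhere. Suppose that either
\begin{itemize}
\item[(a)] $|\nabla g|\le C_0$, or
\item[(b)] (H2) holds, $\Gamma=\Omega$ and $|\nabla g|\le C_0(1+\rho^{-1}1_{\Lambda_1})$.
\end{itemize}
Then, for $4\le k\le N$ and with $C$ depending only on $P,\cB,\Gamma$ and $C_0$,
\[
E\big|G_N\big(w(x)\,e\cdot(x-\hq(x))\big)\big|\le C\varepsilon_k .
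\]
\end{lem}

\begin{proof}
In case (a), read $\Lambda_2$ as the empty set. Since $e$ can be replaced by $-e$, it suffices to bound the expected negative part. Let $t=\rho k^{-1/2}$.

\medskip\noindent\emph{Step 1: the kernel.} We may assume $g\not\equiv0$. Define
\[
b(x)=\frac{(g(x)-g(x+te))_+}{p(x)}\,1_\Gamma(x),\qquad \nu(dy)=\frac{(g(y)-g(y-te))_+}{Pb}\,dy .
\]
Translation preserves $\int g$, so $\nu$ is a probability measure on $\Gamma$. We have $0\le b\le w$. Also $b\le Ct/\rho$ everywhere, and $b\le Ct$ off $\Lambda_2$. Set
\[
K(x,\cdot)=(1-w(x))\,\delta_x+(w(x)-b(x))\,\delta_{x+te}+b(x)\,\nu .
\]
The density of $PK$ at $y$ is
\[
p(y)-g(y)+\min\{g(y-te),g(y)\}+(g(y)-g(y-te))_+=p(y),
\]
so $K$ satisfies the hypotheses of Lemma \ref{exch}. Put
\[
r_\mu(x)=t^{-1}\big(|x+te-q_\mu(x)|^2-f_\mu(x+te)\big)\ \ge0 .
\]
We have the two identities
\begin{gather*}
Kf-f=w\,(f(\cdot+te)-f)+b\,(\nu f-f(\cdot+te)),\\
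f_\mu(x+te)-f_\mu(x)=2t\,e\cdot(x-q_\mu(x))+t^2-tr_\mu(x).
\end{gather*}
Together they give
\begin{equation}\label{dec}
\begin{split}
2G_N\big(w\,e\cdot(x-\hq)\big)={}&t^{-1}G_N(K\hf-\hf)+G_N(wr_{\hat\mu})+t^{-1}G_N\big(b\,\hf(\cdot+te)\big)\\
&-t^{-1}(\nu\hf)\,G_Nb-t\,G_Nw .
\end{split}
\end{equation}
Since $t\ge k^{-3/2}$, every term is at most $CN^2$ in absolute value. So we may discard the exceptional events of Lemma \ref{geo}. Then $\nu\hf\le C\rho^2$, and the last two terms contribute at most $C\rho$ in expectation.

\medskip\noindent\emph{Step 2: the first term.} We claim that $\sqrt U$ is $1$-Lipschitz. If $\mu$ is optimal for $(x,Z_2,\dots,Z_N)$, then $U(x)=f_\mu(x)+a$ with $a\ge0$, and $U(y)\le f_\mu(y)+a$ for all $y$. The claim follows because $\sqrt{f_\mu+a}$ is $1$-Lipschitz.

Moreover $0\le U\le f_{\mu'}$, where $\mu'$ is optimal for $(Z_2,\dots,Z_N)$. Apply Lemma \ref{geo}(b) to this sample, with $\min(k,N-1)$ centers. Outside an event of probability $CN^{-10}$ we get $U\le C\rho^2$ on $\Gamma$, and consequently
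\[
|KU-U|\le w\,|U(\cdot+te)-U|+b\,|\nu U-U|\le Ct\rho .
\]
The exceptional event adds at most $CN^{-5}\le Ct\rho$ to the norms in Lemma \ref{exch}. Hence the expected negative part of the first term of (\ref{dec}) is at most
\[
Ct^{-1}(\rho^2\cdot t\rho)^{1/2}=C\rho k^{1/4}.
\]

\noindent\emph{Step 3: the second term.} Almost everywhere,
\[
r_\mu(x)=t+t^{-1}\int_0^t\big(\partial_ef_\mu(x)-\partial_ef_\mu(x+se)\big)\,ds .
\]
In both cases $\int|\nabla g|\le C$. So, for all $\mu\in\cB^k$,
\[
P(wr_\mu)=t\int g+\frac1t\int_0^t\!\!\int\partial_ef_\mu(x)\,\big(g(x)-g(x-se)\big)\,dx\,ds\le Ct .
\]
If $N\le k^{3/2}$, the positivity of $r_\mu$ gives $G_N(wr_{\hat\mu})\ge-C\sqrt Nt\ge-C\rho k^{1/4}$.

If $N>k^{3/2}$, consider the lists $\mu\in\cB^k$ with $f_\mu\le C\rho^2$ on $\Gamma$. Since $r_\mu\le4\max(\sqrt{f_\mu},t)$, they satisfy $wr_\mu\le C\rho$ and $P(wr_\mu)^2\le C\rho t$. Apply (\ref{max2}) with $l=k$, $F=C\rho$, $s=Fk^{-1/4}$ and $L=Ck^{5/2}$. The resulting bound is
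\[
C\rho k^{1/4}\log k+C\rho\,k\log^2k/\sqrt N\le C\varepsilon_k .
\]

\noindent\emph{Step 4: the third term.} The function $t^{-1}b\,\hf(\cdot+te)$ is bounded by $C\rho^2$ off $\Lambda_2$ and by $C\rho$ on $\Lambda_2$. We apply (\ref{max1}) to the two pieces separately, with $L$ polynomial in $k$. Off $\Lambda_2$ we take $l=k$ and obtain $C\rho^2\sqrt k\log k$.

On $\Lambda_2$, only centers within $C\rho$ of $\Lambda_2$ are used. By Lemma \ref{geo}(c) there are at most $C\rho^{1-d}\log^3k=C\rho k\log^2k$ of them. The envelope has $L^2(P)$ norm at most $C\rho^{3/2}$. So this piece contributes at most $C\rho^2\sqrt k\log^2k\le C\varepsilon_k$.
\end{proof}

To treat merely continuous densities in the plane, we need a rougher bound that has no logarithms.

\begin{lem}\label{plane}
Let $d=2$, assume (H1), and let $0\le\omega\le1$ be Borel. Let $\phi(x,a)$ be Borel on $\cB^2$ and $C^1$ in $a$, with $\phi(x,x)=0$ and $|\nabla_a\phi(x,a)|\le\omega(x)+|a-x|$. Then, for $4\le k\le N$,
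\[
E|G_N\phi(\cdot,\hq)|\le C\vartheta^{1/10},\qquad \vartheta=\|\omega\|_{L^2(P)}+h,
\]
where $C$ does not depend on $\omega$ or $\phi$.
\end{lem}

\begin{proof}
Take nested grids of half-open squares with sides $r_j=2^jh$, $j\ge0$. Let $\cQ_j$ be the squares of level $j$ that meet $\cB$. Call a square \emph{remote} if its distance to the fitted centers is at least twice its diameter. Subsquares of a remote square are remote. Select a square if its parent is not remote and it is itself remote or of level zero. The selected squares partition $\cB$. Only levels with $r_j\le C$ occur, and for these $\#\cQ_j\le C4^{-j}k$. On a selected square of level $j$ we have $|\hq(x)-x|\le9r_j$.

For $Q\in\cQ_j$, let $A_Q=\{a\in\cB:\dist(a,Q)\le9r_j\}$, and let $l_Q$ be the number of centers in $A_Q$. Then $\sum_{Q\in\cQ_j}l_Q\le Ck$. The contribution $|G_N(1_Q\phi(\cdot,\hq))|$ of a selected square is at most $2l_Q^{3/4}M_Q$, where
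\[
M_Q=\sum_{i\ge0}2^{-3i/4}\sup_{\mu\in A_Q^{2^i}}\big|G_N(1_Q\phi(\cdot,q_\mu))\big| .
\]
Apply (\ref{max1}) with $F=Cr_j(\omega+r_j)1_Q$ and constant $L$. By Minkowski's inequality,
\[
EM_Q^4\le Cr_j^4\,P\big((\omega+r_j)^21_Q\big)\,\big(P(Q)+1/N\big).
\]
By H\"older's inequality, the selected members of any deterministic family $\cQ\subset\cQ_j$ have expected total contribution at most
\begin{equation}\label{level}
Ck^{3/4}r_j\Big(\sum_{Q\in\cQ}P\big((\omega+r_j)^21_Q\big)\big(P(Q)+1/N\big)\Big)^{1/4}.
\end{equation}
We have $P(Q)+1/N\le C4^j/k$ and $P(\omega+r_j)^2\le4^j\vartheta^2$. So level $j$ contributes at most $C4^j\vartheta^{1/2}$.

We now show that level $j$ also contributes at most $C2^{-j/2}$. This is already known for $j=0$. For $j\ge1$, a selected square is remote, so Lemma \ref{geo}(a) gives $P_N(Q)\le\eta_j:=C4^{-j}/k$. Its contribution is also at most $Cr_j\sqrt N(P_N(Q)+P(Q))$. We distinguish three cases.
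\begin{itemize}
\item If $P(Q)\le2\eta_j$ and $N\eta_j\ge1$, then (\ref{level}) bounds the total over such squares by $Ck^{3/4}r_j(4^{-j}k\eta_j^2)^{1/4}\le C2^{-j/2}$.
\item If $P(Q)\le2\eta_j$ and $N\eta_j<1$, the square contributes at most $Cr_j/\sqrt N$.
\item If $P(Q)>2\eta_j$, the square is selected with probability at most $\exp(-NP(Q)/8)$, by Chernoff's bound. Its expected contribution is again at most $Cr_j/\sqrt N$.
\end{itemize}
The last two cases add up to at most $C4^{-j}kr_j/\sqrt N\le C2^{-j}$. Finally,
\[
\sum_j\min(4^j\vartheta^{1/2},2^{-j/2})\le C\vartheta^{1/10}.\qedhere
\]
\end{proof}

\subsection{The central limit theorem}

We can now bound the quantity $\Delta_N$ defined in (\ref{Delta}).

\begin{theo}\label{cells}
Let $4\le k\le N$ and $\psi\in C^2(\cB)$.
\begin{itemize}
\item[(a)] Under (H2), in any dimension, $E|\Delta_N(\psi)|\le C\|\psi\|_{C^2}\,\varepsilon_k$.
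\item[(b)] Under (H1), if $d\le2$, then $E|\Delta_N(\psi)|\le C\|\psi\|_{C^2}$, and $\Delta_N(\psi)\to0$ in probability whenever $k\to\infty$.
\end{itemize}
\end{theo}

\begin{proof}
Assume $\|\psi\|_{C^2}\le1$. For a function $0\le\chi\le1$, write
\begin{equation}\label{split}
\Delta_N(\psi)=G_N\big(\chi\nabla\psi\cdot(\hq-x)\big)+G_N\phi(\cdot,\hq),
\end{equation}
where $\phi(x,a)=\psi(a)-\psi(x)-\chi(x)\nabla\psi(x)\cdot(a-x)$. The first term is a signed sum of $2d$ terms of the form considered in Lemma \ref{key}, with $g=p\chi\,(\partial_i\psi)_\pm$.

(a) Take $\chi(x)=\min\{1,\dist(x,\Omega^c)/\rho\}$. Case (b) of Lemma \ref{key} bounds the first term. Outside the exceptional events of Lemma \ref{geo}, $|\phi(x,\hq(x))|$ is at most $C\rho^2$ on $\Omega\setminus\Lambda_2$ and at most $C\rho$ on $\Lambda_2$. So the second term is bounded exactly as in Step 4 above.

(b) Let $d=2$. Lemma \ref{plane} applies to $\phi$ with $\omega=1-\chi$. The choice $\chi=0$ gives the bound in expectation. Next put
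\[
p_i(x)=\Big(\inf_y\{p(y)+i|x-y|\}-1/i\Big)_+ .
\]
These functions are Lipschitz and have compact support in $\{p>0\}$. They increase to $p$, by lower semicontinuity. Take $\chi=p_i/p$ on $\{p>0\}$ and $\chi=0$ elsewhere. For fixed $i$, case (a) of Lemma \ref{key} shows that the first term of (\ref{split}) tends to zero in $L^1$. Thus
\[
\limsup E|\Delta_N(\psi)|\le C\|1-p_i/p\|_{L^2(P)}^{1/10},
\]
and the right side tends to zero as $i\to\infty$.

If $d=1$, the map $\hq$ is monotone. So $\varphi_N=\psi\circ\hq-\psi$ and $\varphi_N^2$ lie in a fixed class of functions with bounded supremum and bounded variation. On this class $|G_N|$ is at most a constant times the Kolmogorov statistic, which gives the bound in expectation. It also gives $P\varphi_N^2=P_N\varphi_N^2+o_{\Pr}(1)\le Ch^2+o_{\Pr}(1)$. The class is Donsker, so $G_N\varphi_N\to0$ in probability by asymptotic equicontinuity.
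\end{proof}

Define
\[
\xi_N=\sqrt{N_e}\,(P^X+P^Y-2P)\psi_P,\qquad \hat\sigma_N^2=\sigma^2(\hq P_N).
\]
Since $N_e(1/n+1/m)=1$, the ordinary central limit theorem gives $\xi_N\cid N(0,\sigma^2(P))$. The estimator $\hat\sigma^2_N$ uses only the centers and the joint cell frequencies.

\begin{theo}\label{clt}
Assume that (H1) holds and $d\le2$, or that (H2) holds and $d\le3$. Let $1\le k=k_N\le N$.
\begin{itemize}
\item[(a)] If $k_N\to\infty$, at any rate, then $T_N=\xi_N+o_{\Pr}(1)$. Moreover $\sigma^2(P)>0$, and
\[
T_N\cid N(0,\sigma^2(P)),\qquad T_N/\hat\sigma_N\cid N(0,1).
\]
\item[(b)] Let $k_N$ be arbitrary. Suppose that the population set of $k$-means centers is unique for each value of $k$ that $k_N$ takes infinitely often. Then the L\'evy distance between the law of $T_N$ and $N(0,\hat\sigma_N^2)$ tends to zero in probability.
\end{itemize}
\end{theo}

\begin{proof}
(a) Functions in $\cE$ extend boundedly to periodic $C^{d+3}$ functions on a larger cube. Let $(\tau_j)_{j\in\mathbb Z^d}$ be the Fourier basis of that cube. The decay of Fourier coefficients gives, for every finite signed measure $\gamma$ on $\cB$,
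\begin{equation}\label{fourier}
\|\gamma\|_*\le C\sum_j(1+|j|)^{-d-3}|\gamma\tau_j|,\qquad\text{while}\quad\|\tau_j\|_{C^2}\le C(1+|j|)^2 .
\end{equation}
In particular, $\|P^X-P\|_*$ and $\|P^Y-P\|_*$ are $O_{\Pr}(N^{-1/2})$.

Write $\cR\gamma=\hq\gamma-\gamma$. Expand $\psi$ about each center. The linear terms cancel because centers are cell means, and so
\begin{equation}\label{RPN}
\|\cR P_N\|_*\le CP_N\hf\le Ch^2 .
\end{equation}
Given the unordered joint sample, $\hq$ is fixed and the $X$ sample is drawn without replacement. So $(P^X-P_N)(\psi\circ\hq-\psi)$ has conditional mean zero and conditional variance at most $\|\psi\|^2_{C^2}P_N\hf/n$. The same holds for $Y$. By (\ref{fourier}),
\begin{equation}\label{labels}
\|\cR(P^X-P_N)\|_*+\|\cR(P^Y-P_N)\|_*=O_{\Pr}(hN^{-1/2}).
\end{equation}
Put $\zeta_N=\|\cR(P_N-P)\|_*$, and note that
\[
\hq P^X-\hq P=(P^X-P)+\cR(P^X-P_N)+\cR(P_N-P).
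\]
Suppose that $k\to\infty$ and $\zeta_N\to0$ in probability. Then $\hq P^X$, $\hq P^Y$ and $\hq P$ all tend to $P$ in $\cE^*$, and Lemma \ref{diff}(a) gives
\begin{equation}\label{expansion}
T_N=\xi_N+2\sqrt{N_e/N}\,\Delta_N(\psi_P)+o_{\Pr}(1+\sqrt N\zeta_N).
\end{equation}
So far the dimension has played no role.

Under our hypotheses, Theorem \ref{cells} shows that each $\Delta_N(\tau_j)$ tends to zero in probability and that $E|\Delta_N(\tau_j)|\le C(1+|j|)^2$. By (\ref{fourier}), $\sqrt N\zeta_N\to0$ in probability. Hence $T_N=\xi_N+o_{\Pr}(1)$. Finally, (\ref{RPN}) and parts (b) and (c) of Lemma \ref{diff} give $\hat\sigma_N^2\to\sigma^2(P)>0$ in probability.

(b) Passing to subsequences and using (a), we may take $k$ constant. The argument is then that of \cite{doq}. Let $q^*$ be the nearest center map of the population solution. Uniqueness and the uniform law of large numbers on $\cB^k$ give the consistency of the centers, as in Pollard, \cite{pollard}. Cell boundaries are $P$-null, so $\hq\to q^*$ in $L^2(P)$, in probability.

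By the covering bound in the proof of Lemma \ref{max}, each class $\{\tau_j\circ q_\mu:\mu\in\cB^k\}$ is Donsker, and its empirical process has expected supremum at most $C(1+|j|)$. Asymptotic equicontinuity and (\ref{fourier}) give
\[
\|\hq(P^X-P)-q^*(P^X-P)\|_*=o_{\Pr}(N^{-1/2}),
\]
and likewise for $Y$. Lemma \ref{diff}, applied at $q^*P$, now yields $T_N\cid N(0,\sigma^2(q^*P))$ and $\hat\sigma_N^2\to\sigma^2(q^*P)$ in probability.
\end{proof}

\section{Sharpness of the conditions}

\subsection{Variations on the dimension}

Under (H2), Theorem \ref{clt}(a) cannot be extended to any dimension above three.

\begin{theo}\label{four}
Let $d\ge4$, let $P$ be uniform on the unit ball, and let $\lambda$ be large enough. There are $\theta<1$ and $c>0$ such that, if $\theta N\le k_N\le N$, then
\[
\Pr\big(T_N\ge\xi_N+cN^{1/2-2/d}\big)\to1 .
\]
Thus $T_N$ has no centered Gaussian limit for $d=4$, and tends to $+\infty$ in probability for $d\ge5$.
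\end{theo}

By scaling, the same is true for any given $\lambda$ and a small enough ball.

\begin{proof}
Let $\cB$ be the unit ball. Let $I_N=P\hf$, and let $J_N$ be the average of $\hf$ over the unit sphere. Recall that $\nabla\hf=2(x-\hq)$, and note that $|\hq|^2-|x|^2=\hf-x\cdot\nabla\hf$. Taylor's formula and the divergence theorem give
\begin{equation}\label{green}
|(\cR P)\psi|\le C\|\psi\|_{C^2}(I_N+J_N),\qquad (\cR P)|x|^2=(d+1)I_N-dJ_N .
\end{equation}

First let $k=N$. Then $\Pr(N^{1/d}\hf(x)^{1/2}>s)$ tends to $\exp(-s^d)$ for $|x|<1$, and to $\exp(-s^d/2)$ for $|x|=1$. It is at most $\exp(-cs^d)$, uniformly in $x\in\cB$ and $N$. At two distinct points these variables are asymptotically independent, since the balls involved are eventually disjoint. Computing first and second moments by dominated convergence, we obtain
\begin{equation}\label{IJ}
N^{2/d}I_N\to\gamma_d,\qquad N^{2/d}J_N\to2^{2/d}\gamma_d
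\end{equation}
in probability, where $\gamma_d=\int_0^\infty2s\exp(-s^d)\,ds$.

Now fix a small $\delta>0$, and consider the cubes in $\cB$ of a grid of diameter $\delta N^{-1/d}$. The number of cubes containing at least two observations has mean of order $N$. By the bounded differences inequality, it exceeds $c_\delta N$ with probability tending to one. At most $2(N-k)$ observations belong to clusters with more than one member. So, if $2(1-\theta)<c_\delta$, two singleton clusters lie within $\delta N^{-1/d}$ of each other.

Deleting one of their centers raises the cost by at most $\delta^2N^{-2/d}$, and reinserting it at $Z_i$ saves at least $\hf(Z_i)$. Hence $\hf(Z_i)\le\delta^2N^{-2/d}$ for all $i$. As no cell is empty, the centers and the sample are within Hausdorff distance $\delta N^{-1/d}$. Therefore (\ref{IJ}) holds for $k\ge\theta N$ up to errors of at most $C\delta$. By (\ref{RPN}) and (\ref{green}), we also have $\|\cR P_N\|_*\le C\delta^2N^{-2/d}$ and $\zeta_N=O_{\Pr}(N^{-2/d})$.

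For large $\lambda$, Lemma \ref{diff}(b) shows that $\psi_P$ is within $\delta$ of $|x|^2$ plus a constant, in the norm of $\cE$. Consequently
\[
N^{2/d-1/2}\Delta_N(\psi_P)=N^{2/d}(\cR P_N-\cR P)\psi_P\ge\gamma_d\,(d\,2^{2/d}-d-1)-C\delta-o_{\Pr}(1).
\]
Here $d\,2^{2/d}-d-1\ge2\log2-1>0$. Take $\delta$ small and apply (\ref{expansion}).
\end{proof}

\subsection{Variations on the regularity of the density}

Above dimension two, continuity of the density is not enough. Let $\cB$ be the unit ball, and let $\mathcal D$ be the set of continuous probability densities on $\R^d$ that vanish off $\cB$. With the uniform distance, $\mathcal D$ is a complete metric space.

\begin{theo}\label{three}
Let $d\ge3$, $\lambda>0$ and $k_N=N$. For every $p$ in a dense $G_\delta$ subset of $\mathcal D$, $|T_N|\to\infty$ in probability along a subsequence.
\end{theo}

\begin{proof}
Here $\hq P^X=P^X$ and $\hq P^Y=P^Y$. By Lemma \ref{diff}, $\hs(P^X,P^Y)-\hs(P,P)=O_{\Pr}(N^{-1/2})$. So it suffices to consider
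\[
V_N=\sqrt N\,|\hs(\hq P,\hq P)-\hs(P,P)| .
\]
For an integer $M\ge1$, let $\mathcal O_M$ be the set of $p\in\mathcal D$ such that $\Pr_p(V_N>M)>1-1/M$ for some $N\ge M$. For fixed observations, $V_N$ is continuous in $p$. So $\mathcal O_M$ is open, by Fatou's lemma. By Baire's theorem, it remains to show that it is dense.

Fix a smooth density $p_0$ with compact support in the interior of $\cB$, and call its distribution $P_0$. Such densities are dense in $\mathcal D$. By Lemma \ref{diff}(c), there are a unit vector $e$ and a closed cube $Q_0\subset\cB$, disjoint from the support of $p_0$, on which $\partial_e\psi_{P_0}>0$. Put $P_\epsilon=(1-\epsilon)P_0+\epsilon\,\mathrm{Unif}(Q_0)$ and $\psi=\psi_{P_\epsilon}$. By Lemma \ref{diff}(b), $\partial_e\psi\ge c_0>0$ on $Q_0$ and $\|\psi\|_{C^2}\le C$, uniformly for small $\epsilon$.

Let $H$, $L$ and $1/\epsilon$ be positive integers, and let $0<\eta<1/100$. Set $N=(H+1)L^d/\epsilon$, and divide $Q_0$ into $L^d$ cubes of side $\ell$. In the cube with center $y$, place two rescaled copies of a fixed continuous bump, each of radius $\eta\ell$. The \emph{heavy} one is centered at $y$ and has mass $H/N$. The \emph{light} one is centered at $y-\ell e/10$ and has mass $1/N$. Let $p$ be $(1-\epsilon)p_0$ plus all the bumps. Then $p\in\mathcal D$ and $\|p-p_0\|_\infty\le C\epsilon\eta^{-d}$. As $L\to\infty$, with the other parameters fixed, $P\to P_\epsilon$ in $\cE^*$.

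We estimate $(\cR P)\psi=\int(\psi\circ\hq-\psi)\,dP$ as $L\to\infty$. Partition $\cB$ into $Cr^{-d}$ sets of diameter at most $r$. Since $x(1-x)^N\le1/N$ on $[0,1]$, we get $E\,P(\hf>r^2)\le Cr^{-d}/N$. As $d>5/2$, this yields $E\,P\hf^{5/4}\le CN^{-5/(2d)}$. In particular, $\|\cR P\|_*\le CP\hf^{1/2}=O_{\Pr}(N^{-1/d})$.

A nonnegative function on $\R^d$ with bounded Hessian satisfies $|\nabla p_0|\le C\sqrt{p_0}$. So Taylor's formula and integration by parts give
\[
\Big|\int(\psi\circ\hq-\psi)\,p_0\Big|\le C\int\hf\sqrt{p_0}\le C(P\hf^{5/4})^{1/2}=o_{\Pr}(N^{-1/d}).
\]

We measure the contribution of the bumps in units of $L^d\ell/N$. This unit equals $N^{-1/d}$ times a positive factor that does not depend on $L$. Call a bump empty if it contains no observation. Every bump falls in one of three cases.
\begin{itemize}
\item \emph{The bump is not empty.} Then $\hq$ moves its points by at most $2\eta\ell$. These bumps contribute at most $C\eta(H+1)$ units in absolute value.
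\item \emph{The bump is empty, and so is the heavy bump of its cube.} Let $x$ be a point of the bump and $1\le j\le L$. If $|\hq(x)-x|>Cj\ell$, then $j$ prescribed heavy bumps are empty, which has probability at most $\exp(-jH)$. Since the diameter of $\cB$ is at most $CL\ell$, these bumps contribute at most $C(H+1)\exp(-H)$ units in expected absolute value.
\item \emph{The bump is light and empty, and the heavy bump of its cube is not empty.} Then $\hq$ sends it into that heavy bump, and $\psi$ increases by at least $(c_0/10-C\eta)\ell$. By the bounded differences inequality, the proportion of such cubes tends in probability to $\exp(-1)(1-\exp(-H))>1/5$.
\end{itemize}
The constants in these three estimates do not depend on $H$, $\eta$ or $\epsilon$. Choose $H$ large, then $\eta$ small, and then $\epsilon$ as small as we please. By Markov's inequality, for large $L$ the bumps contribute at least $c_0/100$ units with probability at least $1-1/(2M)$.

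Lemma \ref{diff}(a), applied at $P_\epsilon$, gives $V_N=2\sqrt N|(\cR P)\psi|+o_{\Pr}(N^{1/2-1/d})$. Since $N^{1/2-1/d}\to\infty$, we have $p\in\mathcal O_M$ for large $L$.
\end{proof}

\subsection{Comments on the results}

By Lemma \ref{diff}, $\xi_N$ is also the leading term of the statistic computed without clustering, $\sqrt{N_e}(\hs(P^X,P^Y)-\hs(P,P))$. So, in the setting of Theorem \ref{clt}(a), compression to $k$ cells leaves the first order fluctuations unchanged, however slowly $k$ grows.

The failures in Theorems \ref{four} and \ref{three} are caused by centering at the population probabilities of the fitted cells. If the joint frequencies are used instead, then (\ref{RPN}), (\ref{labels}) and Lemma \ref{diff}(a) give
\[
\sqrt{N_e}\big(\hs(\hq P^X,\hq P^Y)-\hs(\hq P_N,\hq P_N)\big)=\frac{m-n}{N}\sqrt{N_e}\,(P^X-P^Y)\psi_P+o_{\Pr}(1).
\]
This converges to $N(0,(1-2\alpha)^2\sigma^2(P))$ in every dimension, for every density of bounded support and every $k\to\infty$. The limit is degenerate for balanced samples. The level of the permutation test of \cite{doq} is not affected by the counterexamples, since it depends only on exchangeability.

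Like the theorem of \cite{doq}, our results concern the null hypothesis, bounded supports and global minimizers of the $k$-means cost. The critical dimensions are sharp for the assertion that all sequences $k_N\to\infty$ are allowed. We do not determine which sequences with $k_N=o(N)$ remain admissible above these dimensions.

\end{document}
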